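# Brute force searching with a syndrome: the exact Guesswork gap for independent bits and narrow typical sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an attacker who is shown a linear function of a secret word and then tests candidates one at a time. When nothing is shown, Christiansen, Duffy, Calmon and Médard proved that modelling a typical word as uniform on the typical set overstates its expected Guesswork by an exponential factor. We determine how much of this gap survives. For i.i.d. biased bits and every sufficiently small fixed width $\epsilon$ of the typical set, we identify exactly which pairs of uniform and true Guesswork exponents arise from binary linear maps. The gap is unchanged whenever the true exponent reaches an explicit threshold proportional to $\epsilon$, and this threshold is optimal. Below it, the gap is smallest when the attacker is simply shown some of the bits. With a nonlinear map, or with bits that are dependent in pairs, we give examples in which the gap changes sign.

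## I. Introduction

Consider a secret word whose syndrome has been published, as happens in secure sketches and biometric storage [2], [3] and, after compression, in list-source codes [4]. The attacker is left to search a coset. A convenient way to estimate the cost of that search is to treat the word as uniform on the typical set of its source.

Christiansen, Duffy, Calmon and Médard [1] showed that, without a syndrome, this estimate is exponentially too large. Their conclusion does not pass automatically to an informed attacker. Changing the distribution of the word also changes which cosets are likely, so even the sign of the error is in question.

We establish how far the result of [1] extends to linear disclosures, for independent bits and sufficiently narrow typical sets. Our main result is a lower bound on the gap that holds for every sequence of binary matrices and is attained at every value of the Guesswork exponent. Together with a matching construction, it identifies all attainable pairs of exponents. In particular, no linear map changes the gap of [1] at all unless it has reduced the Guesswork exponent to a quantity of order $\epsilon$.

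## II. The typical set, syndromes and Guesswork

Logarithms are natural, $h$ is the binary entropy, $D$ is the binary divergence and $|w|$ is the Hamming weight of $w$. Let $W_k$ consist of $k$ i.i.d. bits, each equal to $1$ with probability $p\in(0,1/2)$. The typical set is

$$T_k^\epsilon=\{w:|k^{-1}\log P(W_k=w)+h(p)|\le\epsilon\}=\{w:2p-\ell\le |w|/k\le \ell\},$$

where

$$\ell=p+\frac{\epsilon}{\log((1-p)/p)}.$$

As in [1], $W_k^\epsilon$ denotes $W_k$ conditioned on $T_k^\epsilon$, and $U_k^\epsilon$ is uniform on $T_k^\epsilon$. We assume throughout that $\epsilon>0$ is fixed and that

$$\ell<q:=\frac{\sqrt p}{\sqrt p+\sqrt{1-p}}.\tag{1}$$

In this range, [1] shows that the expected Guesswork of $U_k^\epsilon$ has exponent $h(\ell)$, while that of $W_k^\epsilon$ has exponent $h(\ell)-\Delta$, where

$$\Delta:=D(\ell\|p).$$

Now let $M_k$ be any binary matrix with $k$ columns. For a random word $X$, let $G(X|M_kX)$ be the number of guesses made by an attacker who sees $M_kX$ and tests the consistent words from most to least likely. Set

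$$u_k=\frac1k\log E\,G(U_k^\epsilon|M_kU_k^\epsilon),\qquad v_k=\frac1k\log E\,G(W_k^\epsilon|M_kW_k^\epsilon).$$

Our object of study is the set $\mathcal R$ of limit points of $(u_k,v_k)$, taken over all sequences $\{M_k\}$ with no restriction on rank.

Guesswork was introduced by Massey [5]. Arıkan [6] related its moments to Rényi entropy, allowing side information. Large deviations and tilted typical sets are treated in [7], [8], and tail exponents with i.i.d. side information in [9]. That a well-chosen description lowers the exponent by its rate is established in [10], and coset Guesswork for random code ensembles and an unconditioned source is studied in [11]. These results concern memoryless, optimized or random side information. A converse for $\mathcal R$ has to cover every linear code.

The closest results of that generality concern product measures restricted to a code $C$, whose partition function is the weight enumerator

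$$Z_C(b)=\sum_{c\in C}b^{|c|}.$$

They include the Griffiths–Kelly–Sherman (GKS) inequalities [12], [13], a type of inequality applied to coding by Macris [14], and Samorodnitsky's bound on $Z_C$ [15], [16]. Recently Wu [17] bounded the entropy of a Bernoulli vector conditioned on an affine subspace in terms of its marginals.

Conditioning on the typical set removes this product structure. The codewords that determine the Guesswork need not dominate $Z_C$, because heavier codewords can contribute exponentially more. Our main technical result, Proposition 9, recovers the sharp GKS-type bound for these subdominant codewords when their relative weight is small.

## III. Statement of main results

Let $C_k=\ker M_k$, and let $e^{ka_k(\delta)}$ be the number of its words of weight $\delta k$. For $0\le\delta\le2r<1$, define

$$\rho_r(\delta)=\frac{r-\delta/2}{1-\delta},\qquad J_r(\delta)=h(r)-\delta\log2-(1-\delta)h(\rho_r(\delta)).$$

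With $\zeta(\rho)=2\sqrt{\rho(1-\rho)}$, differentiation gives

$$J_r'(\delta)=-\log\zeta(\rho_r(\delta)).\tag{2}$$

Thus $J_r$ is strictly convex, and $J_r'(\delta)$ decreases with $r$. Put $z_p=\zeta(p)$ and $\delta^*=2(\ell-p)/(1-2p)$, so that $\rho_\ell(\delta^*)=p$, and define

$$\tilde J(\delta)=\begin{cases}-\delta\log z_p&\text{if }\delta\le\delta^*,\\ J_\ell(\delta)+\Delta&\text{if }\delta\ge\delta^*.\end{cases}$$

Theorem 5 is proved in Section IV, and the other statements in the Appendix.

**Lemma 1.** *Uniformly in $M_k$,*

$$u_k=\max_\delta\{a_k(\delta)-J_\ell(\delta)\}+o(1),\qquad v_k=\max_\delta\{a_k(\delta)-\tilde J(\delta)\}+o(1),$$

*where $\delta k$ ranges over $0,1,\dots,2\lfloor\ell k\rfloor$. The function $g=\tilde J-J_\ell$ increases strictly from $0$ to $\Delta$ on $[0,\delta^*]$ and equals $\Delta$ thereafter.*

The simplest linear map discloses all but $\lfloor\theta k\rfloor$ of the bits. Let $u(\theta)$ and $v(\theta)$ be its limiting exponents, and set

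$$\theta^*=\frac{\ell-p}{q-p},\qquad v^*=\theta^*\log(1+z_p).$$

Both $\theta^*$ and $v^*$ are proportional to $\epsilon$.

**Lemma 2.** *We have*

$$u(\theta)=\max_{0\le\delta\le\min(\theta,2\ell)}\{\theta h(\delta/\theta)-J_\ell(\delta)\},\qquad v(\theta)=\begin{cases}\theta\log(1+z_p)&\text{if }\theta\le\theta^*,\\ u(\theta)-\Delta&\text{if }\theta\ge\theta^*.\end{cases}$$

*Both functions are continuous and strictly increasing, with $u(0)=0$ and $u(1)=h(\ell)$. If $\theta<\theta^*$, then $u(\theta)-v(\theta)<\Delta$.*

Writing $t^+=\max(t,0)$, define

$$\mathcal S=\{(u(\theta),v):\ 0\le\theta\le1,\ \ (u(\theta)-\Delta)^+\le v\le v(\theta)\}.$$

The next theorem records what follows by elementary means for every $\epsilon$ satisfying (1).

**Theorem 3.** *$\mathcal S\subseteq\mathcal R$. Every $(u,v)\in\mathcal R$ satisfies $0\le u-v\le\Delta$. Moreover, $v<u$ if $u>0$, and $u-v=\Delta$ if $v\ge h(\delta^*)$.*

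The level $h(\delta^*)$ has order $\epsilon\log(1/\epsilon)$. Our main result gives the exact level and the exact boundary below it.

**Theorem 4.** *For each $p\in(0,1/2)$ there is $\theta_0>0$, independent of $\epsilon$, such that every $(u,v)\in\mathcal R$ satisfies*

$$v\le v(\theta)+(u-u(\theta))^+\qquad\text{for all }0<\theta\le\min(\theta_0,\theta^*).\tag{3}$$

*Consequently, for every $\epsilon$ small enough that $\theta^*\le\theta_0$,*

$$\mathcal R=\mathcal S.$$

*For such $\epsilon$, every $(u,v)\in\mathcal R$ with $v\ge v^*$ has $u-v=\Delta$, and $v^*$ cannot be replaced by a smaller number.*

Finally, neither linearity nor independence of the bits can be dropped. For an i.i.d. source on any finite alphabet, with entropy $H$, define

$$\Delta=H+\epsilon-\lim_{k\to\infty}k^{-1}\log|T_k^\epsilon|.$$

This agrees with the definition above and is at most $\epsilon$.

**Theorem 5.** *For any such source and any function of the word shown to the attacker, the limiting exponents satisfy $v-u\le2\epsilon-\Delta$. For all sufficiently small $\epsilon$, equality is attained:*

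1. *by a binary linear map, for a source whose letters are pairs of bits;*
2. *by a nonlinear map, for i.i.d. bits with any given $p\in(0,1/2)$.*

In these cases the uniform approximation understates the Guesswork exponentially.

## IV. Examples

**Independent bits.** Take $p=1/5$, the source illustrated in [1]. Then $q=1/3$, $z_p=4/5$ and

$$v^*=\frac{15\log(9/5)}{2\log4}\,\epsilon\approx3.18\,\epsilon,\qquad \Delta=\frac{25\,\epsilon^2}{8(\log4)^2}+O(\epsilon^3).$$

For small $\epsilon$, a linear map may therefore reduce the true exponent from about $h(1/5)\approx0.50$ all the way to $3.18\,\epsilon$, and the error of the uniform approximation remains exactly $\Delta$.

For any fixed $p$, the boundary below the threshold is asymptotically a parabola. Let $\theta=\alpha\theta^*$ with $\alpha\le1$. The maximizers defining $u(\theta)$ and $v(\theta)$, identified in the proof of Lemma 2, are both $\alpha\delta^*(1+O(\epsilon))$. The gap $u(\theta)-v(\theta)$ lies between the values of $g$ at these two points. Expanding the formula for $g$ in the proof of Lemma 1 and applying Theorem 4 gives

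$$\min\{u-v:(u,v)\in\mathcal R,\ v=\alpha v^*\}=(2\alpha-\alpha^2+O(\epsilon))\Delta.$$

**The bound in Theorem 5.** Every typical word satisfies

$$P(W_k^\epsilon=w)\le e^{k(2\epsilon-\Delta)+o(k)}P(U_k^\epsilon=w).$$

Using the optimal strategy for $U_k^\epsilon$ against $W_k^\epsilon$ gives $v-u\le2\epsilon-\Delta$.

**Dependent pairs.** Let the letters $00,01,10$ have probabilities $3/8,3/8,1/4$, let $\epsilon\le1/50$, and disclose the first bit of every letter. A word is typical when the frequency $t$ of the letter $10$ satisfies $|t-1/4|\le\epsilon/\log(3/2)$. This forces $t>1/5$.

Given the disclosure, $2^{(1-t)k}$ equally likely words remain. The sum of $G$ over all words of frequency $t$ therefore has exponent

$$\Phi(t)=h(t)+(1-t)\log4,$$

which decreases for $t>1/5$. The probability of a word also decreases with $t$. Both expectations are thus governed by the smallest typical frequency $t_0$, and

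$$v=\Phi(t_0)-(H-\epsilon),\qquad u=\Phi(t_0)-(H+\epsilon-\Delta).$$

**A nonlinear map.** For i.i.d. bits, disclose the entire word unless it has the smallest typical weight. For small $\epsilon$ we have $2h(2p-\ell)>h(\ell)$, so

$$u=2h(2p-\ell)-h(\ell),\qquad v=2h(2p-\ell)-h(p)+\epsilon.$$

Again $v-u=2\epsilon-\Delta$, which completes the proof of Theorem 5.

## V. Conclusion

For independent biased bits and sufficiently narrow typical sets, the gap found in [1] is unchanged by every linear disclosure that leaves a Guesswork exponent of at least $v^*$. Below that level, disclosing individual bits minimizes the gap and random hashing maximizes it.

We have not computed $\theta_0$, so we do not claim that Theorem 4 gives the full region at a specified width such as the value $\epsilon=1/10$ used in [1]. Whether $\mathcal R=\mathcal S$ throughout the range (1) remains open.

## Appendix

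We use the abbreviations

$$x_b=\frac b{1+b},\qquad s_b=\log(1+b),\qquad a^\theta(\delta)=\theta h(\delta/\theta).$$

Note that $a^\theta(\delta)+\delta\log b\le\theta s_b$, with equality when $\delta=\theta x_b$. For a set $I$ of coordinates, $C_I$ is the subcode of $C$ supported in $I$.

### A. The exponents and the attainable points

*Proof of Lemma 1.* Sorting each coset by probability shows that

$$2E\,G(X|M_kX)=1+\sum_{c\in C_k}\sum_w\min\{P(X=w),P(X=w+c)\}.\tag{4}$$

Fix $c$ of weight $\delta k$ and an integer $n=rk\le\ell k$. If $|w|\le n$ and $|w+c|\le n$, then $\delta\le2r$ and $w$ has at most $n-\delta k/2$ ones outside the support of $c$. The number of such $w$ is therefore at most

$$e^{k(h(r)-J_r(\delta))}.\tag{5}$$

Conversely, when $\delta\le 2r$, place $\lceil\delta k/2\rceil$ ones inside the support and $n-\lceil\delta k/2\rceil$ outside it. This produces (5) many words up to a factor $e^{o(k)}$, all with $|w|,|w+c|\in\{n-1,n\}$. As $|T_k^\epsilon|=e^{kh(\ell)+o(k)}$, the formula for $u_k$ follows.

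For $W_k^\epsilon$, the minimum in (4) is $e^{-k(h(r)+D(r\|p))+o(k)}$, where $rk$ is the larger of the two typical weights. The inner sum thus has exponent $-\min_r\{J_r(\delta)+D(r\|p)\}$, over typical $r\ge\delta/2$. Direct expansion gives

$$J_r(\delta)+D(r\|p)=-\delta\log z_p+(1-\delta)D(\rho_r(\delta)\|p).$$

The minimum is attained at $r=\min\{\ell,\ \delta/2+(1-\delta)p\}\ge p$ and equals $\tilde J(\delta)$. The same identity shows that

$$g(\delta)=\Delta-(1-\delta)D(\rho_\ell(\delta)\|p)\qquad\text{for }\delta\le\delta^*.$$

On this interval $\rho_\ell$ decreases from $\ell$ to $p$, which proves the last claim. ∎

*Proof of Lemma 2.* Here $a_k=a^\theta+o(1)$, so $u(\theta)$ and $v(\theta)$ are the maxima of the concave functions $a^\theta-J_\ell$ and $a^\theta-\tilde J$. They are continuous. They are strictly increasing because the maximizers are positive for $\theta>0$, and $a^\theta(\delta)$ increases strictly with $\theta$ when $\delta>0$. The values at $\theta=0$ and $\theta=1$ correspond to disclosing everything and nothing.

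By (2), the maximizer $\delta_\theta$ of $a^\theta-J_\ell$ is determined by

$$\delta_\theta=\theta x_{z_\theta},\qquad z_\theta:=\zeta(\rho_\ell(\delta_\theta)).\tag{6}$$

It increases strictly with $\theta$ and equals $\delta^*$ at $\theta=\delta^*/x_{z_p}=\theta^*$.

For $\theta\ge\theta^*$, the point $\delta_\theta$ is also stationary for $a^\theta-\tilde J$, giving $v(\theta)=u(\theta)-\Delta$. For $\theta<\theta^*$, the stationary point is $\theta x_{z_p}$, giving $v(\theta)=\theta s_{z_p}$. In that case $u(\theta)-v(\theta)\le g(\delta_\theta)<\Delta$. ∎

*Proof of Theorem 3.* Lemma 1 gives $0\le u-v\le\Delta$. Let $\delta$ be a limit point of the maximizers for $v_k$. Then $v\le h(\delta)$ and $u\ge v+g(\delta)$. Hence $v>0$ implies $u>v$, and the case $u>0=v$ is immediate. As $\delta^*<1/2$, the inequality $v\ge h(\delta^*)$ implies $\delta\ge\delta^*$, and so $u-v=\Delta$.

For the inclusion we use the standard hashing argument. Disclose all but $\lfloor\theta k\rfloor$ bits, and append $n=\lfloor\gamma k/\log2\rfloor$ uniformly random rows to the matrix. Each nonzero codeword survives with probability $2^{-n}$. By (4) and Markov's inequality, some choice of rows multiplies $EG-1$ by at most $3\cdot2^{-n}$ for both sources.

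On the other hand, $n$ further bits reduce $EG$ by a factor of at most $2^n$, since an attacker without them can interleave the $2^n$ possible lists. Thus

$$\big((u(\theta)-\gamma)^+,\ (v(\theta)-\gamma)^+\big)\in\mathcal R\qquad\text{for all }\gamma\ge0.$$

Given $(u,v)\in\mathcal S$ with $u=u(\theta_1)$, continuity provides $\theta\in[\theta_1,1]$ with $u(\theta)-v(\theta)=u-v$. Take $\gamma=u(\theta)-u$. ∎

### B. Three auxiliary lemmas

The first lemma is a standard consequence of ferromagnetic positivity. Its second part is a form of Ginibre's duplicate-variable argument [13].

**Lemma 6.** *Let $C$ be a binary linear code.*

*(a) Choose $c\in C$ with probability proportional to $\prod_ib_i^{c_i}$, where $b_i\in[0,1]$, and put $\pi_i=P(c_i=1)$. Then $\pi_i\le x_{b_i}$. For every set $S$ of coordinates, $P(c_i=0\text{ for all }i\in S)\ge\prod_{i\in S}(1-\pi_i)$.*

*(b) Let $0<b\le z<1$ and $t\ge0$. Put $b'=be^{-t}$, $z'=ze^{-t}$ and $\kappa=(z+b')/(z'+b)\ge1$. For every $d\in C$,*

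$$\sum_{c\in C}z^{|c+d|}(b')^{|c|}\ \ge\ \kappa^{|d|}\sum_{c\in C}(z')^{|c+d|}b^{|c|}.$$

*Proof.* (a) The GKS inequalities [12] concern a law on $\{\pm1\}^n$ proportional to the exponential of a nonnegative combination of monomials. They state that $E\chi\ge0$ and $E(\chi\chi')\ge E\chi\,E\chi'$ for all monomials $\chi,\chi'$.

When $C$ is parametrized by information bits, each $(-1)^{c_i}$ is a monomial, and our law has this form. Zero values of $b_i$ follow by continuity. The first inequality, applied with $b_i$ replaced by $1$, gives $\pi_i\le b_i(1-\pi_i)$. The indicator that $c$ vanishes on $S$ is an average of monomials, so the second gives the product bound by induction.

(b) By Poisson summation, the left side equals

$$\frac1{|C^\perp|}\sum_{w\in C^\perp}\ \prod_{i:d_i=0}\big(1+(-1)^{w_i}zb'\big)\prod_{i:d_i=1}\big(z+(-1)^{w_i}b'\big).$$

Expand the right side in the same way. We have $zb'=z'b<1$ and $z+b'=\kappa(z'+b)$. Also $z-b'\ge\kappa|z'-b|$, because $z/b'\ge\max(z'/b,\,b/z')$. The inequality therefore holds term by term. ∎

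**Lemma 7.** *Let $F\subseteq\mathbb F_2^n$ be an affine subspace of codimension at most $m$, and let $Q(b)=(1+b)^{-n}\sum_{c\in F}b^{|c|}$. On any compact subinterval of $(0,1)$, both $\log Q$ and its derivative are $O(m)$, with constants depending only on the interval.*

*Proof.* $Q(b)$ is the probability that $n$ independent bits of mean $x_b$ lie in $F$. Conditioning on an information set gives $x_b^m\le Q\le1$.

Generate the bits by marking each coordinate with probability $\lambda=2x_b$, giving marked coordinates uniform values and the others the value zero. Given the marks, the probability of $F$ depends only on the span of the marked columns of a parity-check matrix for $F$. Find that span by scanning the coordinates and inspecting a mark only when its column lies outside the span found so far. At most $m$ marked coordinates are found, so

$$Q=\sum_{i\le m,\ j\ge0}\alpha_{ij}\lambda^i(1-\lambda)^j,$$

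with $\alpha_{ij}\ge0$ independent of $\lambda$.

Regard the normalized terms as a law for $(i,j)$. Then

$$\frac{d\log Q}{d\lambda}=\frac{E(i)}\lambda-\frac{E(j)}{1-\lambda}.$$

Halving $\lambda$ multiplies $Q$ by at most $x_b^{-m}$. By Jensen's inequality, it multiplies $Q$ by at least $2^{-m}\big((1-\lambda/2)/(1-\lambda)\big)^{E(j)}$. Hence $E(j)=O(m)$. ∎

The next lemma combines Samorodnitsky's inequality [15], [16], whose short proof for linear codes is included, with Mrs. Gerber's lemma [18]. The latter states that $h(r(1-\pi)+(1-r)\pi)$ is a convex function of $h(r)$ for $r\in[0,1/2]$ and fixed $\pi$.

**Lemma 8.** *We have $k^{-1}\log Z_{C_k}(e^{h(\ell)}-1)\le u_k+o(1)$. Moreover, $e^{h(\ell)}-1>\zeta(\ell)^2$.*

*Proof.* For $\lambda\in[0,1]^k$, let $B$ have independent bits with means at most $1/2$ and entropies $\lambda_i\log2$. Compare

$$f_1(\lambda)=\log\sum_{c\in C_k}\prod_i(2^{\lambda_i}-1)^{c_i}\qquad\text{and}\qquad f_2(\lambda)=H(B|M_kB).$$

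At the indicator of a set $S$, both equal $\log|(C_k)_S|$.

As a function of $\lambda_i$, $f_1$ is a constant plus $\log(1-t+t2^{\lambda_i})$, where $t\in[0,1]$ by Lemma 6(a). So $f_1$ is convex in each variable. Conditioning $M_kB$ on its class modulo the $i$th column of $M_k$, Mrs. Gerber's lemma shows that $H(M_kB)$ is convex in $\lambda_i$. So $f_2=H(B)-H(M_kB)$ is concave in each variable. It follows that $f_1\le f_2$.

Now give all bits of $B$ the mean $\ell$. Both $B$ and $U=U_k^\epsilon$ are exchangeable, with relative weights tending to $\ell$ in probability. They can therefore be coupled with $E|B+U|=o(k)$, so that $H(B+U)=o(k)$. By linearity,

$$H(B|M_kB)\le H(B+U)+H(U|M_kU)\le o(k)+H(G(U|M_kU))\le ku_k+o(k).$$

The last step uses the fact that a positive integer variable $G$ has entropy at most $1+\log EG$.

For the second claim, put $t=(1-2\ell)^2\in(0,1)$. Then

$$h(\ell)-\log(1+\zeta(\ell)^2)=\sum_{n\ge1}\Big(\frac1{n2^n}-\frac1{2n(2n-1)}\Big)t^n.$$

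The coefficients sum to zero, are nonnegative for $n\le3$, and are negative for $n\ge4$. Replacing each $t^n$ by $t^3$ strictly decreases the sum, so the sum is positive. ∎

### C. A sharp bound for subdominant codewords

If words of weight $\delta k$ carry almost all of $Z_C(z)$, Lemma 6(a) gives $k^{-1}\log Z_C(z)\le(\delta/x_z)s_z+o(1)$. Coordinate subspaces attain this bound. We need the same bound, with no loss, when other weights are allowed a quadratic advantage.

**Proposition 9.** *For every $L>2$ there is $\tau>0$ with the following property. Let $z\in[1/L,1-1/L]$, let $\theta,A\in[0,\tau]$, and put $\delta=\theta x_z$. Suppose that binary linear codes $C_k$, along an unbounded sequence of lengths, satisfy these three conditions.*

* *(A) $a_k(\eta)+\eta\log z\le A+L(\eta-\delta)^2+o(1)$, uniformly in $\eta$.*
* *(B) $k^{-1}\log Z_{C_k}((1+1/L)z^2)\le\tau+o(1)$.*
* *(C) There is a random word $X\in C_k$, all of whose values have weight $\delta k+o(k)$, such that*

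$$\max_cP(X=c)\le z^{\delta k}e^{-kA+o(k)},\qquad\max_iP(X_i=1)\le x_z+o(1).$$

*Then $A\le\theta s_z$.*

*Proof.* Suppose that $V:=A-\theta s_z>0$. All implied constants below depend only on $L$, and $\tau$ is taken small in terms of them. Fix $k$ so large that $k^{-1}\log k$ and all the normalized errors in (A)–(C) are at most $V^2$. Write $C=C_k$.

Call $\sigma$ *admissible* if $V\le\sigma\le\tau$ and there is a set $I$ with

$$|I|\le(\theta+\sigma)k,\qquad\dim C_I\ge(\theta-\sigma)k.$$

This says that $C$ nearly contains a coordinate subspace of dimension $\theta k$. The value $\tau$ is admissible, with $I=\emptyset$. We show that $\sigma/2$ is admissible whenever $\sigma$ is, which contradicts $V>0$.

There are five steps. Steps 1 and 2 control codewords outside $I$. Steps 3 and 4 carry the excess $V$ from $z$ down to $z^2$, where heavy codewords are negligible. Step 5 applies GKS there to find a better set $I$.

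*Step 1: counting outside $I$.* Let $\|c\|$ denote the weight of $c$ outside $I$. Let $e^{k\beta(\eta)}$ be the number of restrictions of codewords to the complement of $I$ that have weight $\eta k$. For the values of $\eta$ that occur, put

$$\phi(b,\eta)=\frac1k\log\sum_{c\in C:\ \|c\|=\eta k}b^{|c|}.$$

The codewords with a given restriction form an affine subspace of $\mathbb F_2^I$ of codimension at most $2\sigma k$, and $|I|/k=\theta+O(\sigma)$. For $z^2/2\le b\le(1+z)/2$, Lemma 7 gives

$$\phi(b,\eta)=\theta s_b+\beta(\eta)+\eta\log b+O(\sigma),\tag{7}$$

$$b\,\partial_b\phi(b,\eta)=\theta x_b+\eta+O(\sigma).\tag{8}$$

By (8),

$$\phi(ze^{\pm\sigma},\eta)-\phi(z,\eta)=\pm\sigma(\delta+\eta)+O(\sigma^2).$$

Since $k\sigma^2\ge\log k$, Chernoff's bound shows that at least half of the sum defining $\phi(z,\eta)$ comes from words with $|c|/k=\delta+\eta+O(\sigma)$. Condition (A) now gives

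$$\phi(z,\eta)\le A+O((\sigma+\eta)^2).\tag{9}$$

Put $y=(1+1/(2L))z^2$. We claim that

$$\beta(\eta)+\eta\log y\le O(\sigma)\qquad\text{for all }\eta.\tag{10}$$

Indeed, (7), (9) and $V\le\sigma$ give $\beta(\eta)+\eta\log z\le O(\sigma+\eta^2)$. As $y/z\le1-L^{-2}$, this proves (10) for $\eta$ below a constant $\eta_0(L)>0$. Also, (7) and (B) give $\beta(\eta)+\eta\log((1+1/L)z^2)\le O(\tau)$. For small $\tau$, this makes the left side of (10) negative whenever $\eta\ge\eta_0$.

*Step 2: locating $X$.* Suppose that $P(\|X\|=\eta k)\ge k^{-2}$. Then $\eta\le2\tau$, and (C) implies

$$\phi(ze^{-t},\eta)\ge A-t\delta-O(V^2)\qquad\text{for }0\le t\le1.\tag{11}$$

For small $t$, comparison with (8) and (9) yields

$$t\eta\le O\big(t\sigma+\tau t^2+(\sigma+\eta)^2\big).$$

Take $t=(\sigma+\eta)/\sqrt\tau\le3\sqrt\tau$. We obtain $\eta\le O(\sigma+\sqrt\tau\,\eta)$, and hence $\eta=O(\sigma)$.

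The other values of $\eta$ have total probability at most $2/k$. After conditioning them out, (C) still holds with normalized errors $O(V^2)$, and $\|X\|=O(\sigma k)$ always.

Using (9), choose a constant $\Gamma>0$ such that $\phi(z,\eta)-\Gamma\eta^2\le A+O(\sigma^2)-\eta^2$. Define

$$\psi(b)=\max_\eta\{\phi(b,\eta)-\Gamma\eta^2\},$$

and let $\eta_b$ be a maximizer. From (11) at $t=0$,

$$\psi(z)=A+O(\sigma^2),\qquad\eta_z=O(\sigma).\tag{12}$$

The function $\psi$ is convex in $\log b$, with subgradient

$$m_b:=b\,\partial_b\phi(b,\eta)\big|_{\eta=\eta_b}=\theta x_b+\eta_b+O(\sigma).\tag{13}$$

In particular $m_b$ is nondecreasing. It is a mean relative weight, so $\eta_b\le m_b\le m_z=O(\tau)$ for $b\le z$. From now on put

$$N=\sigma+\max_{z^2\le b\le z}\eta_b=O(\tau),\qquad t=N/\sqrt\tau=O(\sqrt\tau).$$

*Step 3: comparing two codewords.* Fix $b\in[z^2,z]$, and let $b',z',\kappa$ be as in Lemma 6(b). We prove that

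$$m_{b'}\le\theta x_{b'}+O(\sqrt\tau N).\tag{14}$$

Let $Y$ be independent of $X$, with law proportional to $b^{|c|}$ on $\{c\in C:\|c\|=\eta_bk\}$. Choose a constant $K$ such that $\|X+Y\|\le KNk$ always, and set

$$\Sigma=\frac1k\log\sum_{c,c'\in C:\ \|c+c'\|\le KNk}z^{|c|}(b')^{|c'|}.$$

The restriction involves only $c+c'$, so Lemma 6(b) applies. It bounds the sum below by the corresponding sum of $\kappa^{|c+c'|}(z')^{|c|}b^{|c'|}$. Comparing these weights with the laws of $X$ and $Y$, and using Jensen's inequality, we get

$$\Sigma\ge A-t\delta+\psi(b)+\frac{E|X+Y|}{k}\log\kappa-O(V^2).$$

The marginal bound in (C) gives $E|X+Y|/k\ge\delta+(1-2x_z)m_b-O(V^2)$. Moreover, $\log\kappa=t(z-b)/(z+b)+O(t^2)$ and $\tau t^2=N^2$. Therefore

$$\Sigma\ge A+\psi(b)-t\delta+t\,\frac{z-b}{z+b}\big(\delta+(1-2x_z)m_b\big)-O(N^2).\tag{15}$$

For an upper bound, group the pairs by $\|c\|=\eta k$ and $\|c'\|=\eta'k$, noting that $|\eta-\eta'|\le KN$. The exponent of one group is at most

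$$\psi(z)+\psi(b')+\Gamma(\eta^2+\eta'^2).\tag{16}$$

Alternatively, choose the restrictions of $c'$ and $c+c'$ outside $I$, and sum without constraint inside $I$. By (10), the restriction of $c+c'$ has $e^{O(N)k}$ possibilities. The exponent of the group is thus also at most

$$\theta(s_z+s_{b'})+\beta(\eta')+\eta'\log(zb')+O(N)\ \le\ \psi(z)+\psi(b')-\eta'\log(y/z^2)+O(N).\tag{17}$$

Here we used (10), $b'\le z$, and (7) at $\eta=0$.

Use (17) when $\eta'$ exceeds a sufficiently large constant multiple of $N$, and (16) otherwise. With (12), this gives

$$\Sigma\le A+\psi(b')+O(N^2).\tag{18}$$

Now combine (15) and (18), using $\psi(b)-\psi(b')\ge tm_{b'}$, $m_b\ge m_{b'}$ and $1-2x_z=(1-z)/(1+z)$. After division by $t$,

$$\frac{2z(1+b)}{(z+b)(1+z)}\,m_{b'}\le\frac{2b}{z+b}\,\delta+O(\sqrt\tau N).$$

That is, $m_{b'}\le\theta x_b+O(\sqrt\tau N)$. Since $\theta(x_b-x_{b'})\le\tau t=\sqrt\tau N$, we have (14).

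*Step 4: passing from $z$ to $z^2$.* Inequality (14) covers the interval $[z^2,ze^{-t}]$. On the remaining interval $[ze^{-t},z]$, (12) and (13) give

$$m_b\le m_z\le\theta x_b+O(\sigma+\sqrt\tau N).$$

By (13), it follows that $N=O(\sigma+\sqrt\tau N)$, so $N=O(\sigma)$.

Write $\xi=\sqrt\tau\,\sigma$ and $b_0=z^2$. Integrate the two bounds on $m_b$ with respect to $\log b$ from $b_0$ to $z$. The second is needed only on an interval of length $t=O(\sqrt\tau)$. With (12), we obtain

$$\psi(b_0)\ge\theta s_{b_0}+V-O(\xi).\tag{19}$$

Let $\Psi(b)=k^{-1}\log Z_C(b)$, so that $\Psi\ge\psi$. For $b\in[b_0,b_0e^t]$, the ratio $y/b$ exceeds a constant greater than one. By (7) and (10),

$$\phi(b,\eta)\le\phi(b,0)+O(\sigma)-\eta\log(y/b).$$

Hence $\phi(b,\cdot)$ is maximized at some $\eta=O(\sigma)$, and $\Psi(b)\le\psi(b)+O(\sigma^2)$ on this interval.

Let $\pi_i$ be the marginals of the law proportional to $b_0^{|c|}$ on all of $C$. Convexity of $\Psi$ and $\psi$ in $\log b$, together with (14) and $t\ge\sigma/\sqrt\tau$, gives

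$$\frac1k\sum_i\pi_i\le\frac{\Psi(b_0e^t)-\Psi(b_0)}t\le m_{b_0e^t}+O(\sigma^2/t)\le\theta x_{b_0}+O(\xi).\tag{20}$$

*Step 5: improving $I$.* Write $x=x_{b_0}$ and $s=s_{b_0}=-\log(1-x)$. Lemma 6(a) gives $\pi_i\le x$. As $-\log(1-\pi)$ has second derivative at least one, it also gives

$$k\Psi(b_0)=-\log P(c=0)\le-\sum_i\log(1-\pi_i)\le\frac sx\sum_i\pi_i-\frac12\sum_i\pi_i(x-\pi_i).$$

With (19) and (20), this implies

$$V+\frac1{2k}\sum_i\pi_i(x-\pi_i)=O(\xi).\tag{21}$$

Let $I'=\{i:\pi_i>x/2\}$. By (21),

$$\sum_{i\in I'}(x-\pi_i)+\sum_{i\notin I'}\pi_i=O(\xi k).$$

Then (20) gives $|I'|\le(\theta+O(\xi))k$. Projection onto an information set shows that $Z_{C_{I'}}(b_0)\le(1+b_0)^{\dim C_{I'}}$. Using Lemma 6(a) and (19) once more,

$$s\dim C_{I'}\ge\log Z_{C_{I'}}(b_0)\ge k\Psi(b_0)+\sum_{i\notin I'}\log(1-\pi_i)\ge(\theta s-O(\xi))k.$$

Finally, (21) gives $V=O(\xi)$. As $\xi=\sqrt\tau\,\sigma$, the set $I'$ shows that $\sigma/2$ is admissible when $\tau$ is small. ∎

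### D. Proof of Theorem 4

Work along a subsequence on which $(u_k,v_k)\to(u,v)$. Fix $0<\theta\le\min(\theta_0,\theta^*)$, where $\theta_0\le p/2$ is chosen below, and put $\gamma=(u-u(\theta))^+$. Recall $\delta_\theta$ and $z_\theta$ from (6). They satisfy $\delta_\theta\le\min(\delta^*,\theta)$ and $z_p\le z_\theta\le\zeta(\ell)$.

We suppose that $v>v(\theta)+\gamma$ and contradict Proposition 9.

*Step 1: selecting a weight.* By Lemma 1, for $\eta k\le2\lfloor\ell k\rfloor$,

$$a_k(\eta)\le\gamma+a^\theta(\delta_\theta)+J_\ell(\eta)-J_\ell(\delta_\theta)+o(1).\tag{22}$$

For $\eta\ge\delta_\theta$, monotonicity of $g$ then gives

$$a_k(\eta)-\tilde J(\eta)\le\gamma+a^\theta(\delta_\theta)-\tilde J(\delta_\theta)+o(1)\le\gamma+v(\theta)+o(1).$$

The excess in $v$ must therefore come from weights below $\delta_\theta$. Consider

$$\mu_k=\max\{a_k(\eta)+\eta\log b-\theta s_b:\ \eta\le\delta_\theta,\ z_p\le b\le z_\theta\}.$$

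Along a further subsequence, $\mu_k\to\mu$ and the maximizers $(\eta,b)$ converge to some $(\delta,z)$. The choice $b=z_p$ shows that $\mu>\gamma$.

Every maximizer satisfies $\eta\le\theta x_b$. If $b<z_\theta$, this follows by differentiating in $b$. If $b=z_\theta$, it follows from (6). Thus $\theta':=\delta/x_z\le\theta$, and

$$A:=\theta s_z+\mu>\theta's_z.\tag{23}$$

It remains to verify the hypotheses of Proposition 9 for $z$, $\theta'$ and $A$.

*Step 2: conditions (A) and (B).* Choose $\rho<1/2$ with $\zeta(\rho)=z$, and set $r=\delta/2+(1-\delta)\rho$. Since $p\le\rho\le\rho_\ell(\delta_\theta)$ and $\delta\le\delta_\theta$, we have $p\le r\le\ell$. By (2), the function

$$R(\eta)=J_r(\eta)-J_r(\delta)+(\eta-\delta)\log z$$

is nonnegative and vanishes only at $\delta$.

The definition of $\mu_k$ gives the first line below. The second follows from (22), using $J_\ell'\le J_r'$, $R(\delta_\theta)\ge0$ and $a^\theta(\delta_\theta)+\delta_\theta\log z\le\theta s_z$:

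$$a_k(\eta)+\eta\log z\le A+o(1)+\begin{cases}0&\text{if }\eta\le\delta_\theta,\\ R(\eta)-(\mu-\gamma)&\text{if }\delta_\theta<\eta\le2\lfloor rk\rfloor/k.\end{cases}\tag{24}$$

On $[0,p]$ we have $\rho_r\ge p/2$, so $R''$ is bounded there in terms of $p$. For $\eta>p$, we have $a_k(\eta)\le\log2$ and $\eta-\delta\ge p/2$. Hence (A) holds for some $L$ depending only on $p$.

Increase $L$ so that $[\zeta(p),\zeta(q)]\subseteq[1/L,1-1/L]$ and

$$(1+1/L)\zeta(\ell)^2\le e^{h(\ell)}-1\qquad\text{for all }\ell\in[p,q].$$

This is possible by compactness and the strict inequality in Lemma 8, whose proof covers all $\ell\in(0,1/2)$. Let $\tau$ be given by Proposition 9 for this $L$.

We have $A\le h(\delta)\le h(\theta_0)$ and $u\le u(\theta)+\gamma\le\theta_0+A$. Choose $\theta_0$ so that $\theta_0+h(\theta_0)\le\tau$. Then $\theta',A\le\tau$, and Lemma 8 gives (B).

*Step 3: condition (C).* Let $n=\lfloor rk\rfloor$. Choose $(B,B')$ uniformly among pairs of words that have the same syndrome and weights in $\{n-1,n\}$. By the count in the proof of Lemma 1, the probability that $|B+B'|=\eta k$ is proportional to

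$$\exp\big(k[a_k(\eta)+\eta\log z-R(\eta)]+o(k)\big).$$

At the maximizer defining $\mu_k$, the bracket is $A+o(1)$. By (24), every weight of probability at least $k^{-2}$ therefore satisfies

$$\eta=\delta+o(1),\qquad a_k(\eta)=A-\delta\log z+o(1).$$

Let $X$ be $B+B'$ conditioned to have one of these weights, an event of probability $1-O(1/k)$. Given its weight, $X$ is uniform on the codewords of that weight. This proves the weight and probability requirements in (C).

For the marginals, put $\pi_i=P(B_i\ne B_i')$. Given $B+B'=c$, the word $B$ has $n-|c|/2+O(1)$ ones outside the support of $c$, and they are uniformly placed. Hence, uniformly in $i$,

$$P(B_i=B_i'=1)=(1-\pi_i)\rho+o(1),\qquad P(B_i=B_i'=0)=(1-\pi_i)(1-\rho)+o(1).$$

Given their common syndrome, $B$ and $B'$ are i.i.d. The Cauchy–Schwarz inequality thus gives

$$(\pi_i/2)^2=P(B_i=1,B_i'=0)^2\le(1-\pi_i)^2\rho(1-\rho)+o(1).$$

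So $\pi_i\le x_z+o(1)$, which completes (C).

Proposition 9 now gives $A\le\theta's_z$, contradicting (23). This proves (3).

Finally, suppose that $\theta^*\le\theta_0$, and let $(u,v)\in\mathcal R$, so that $0\le v\le u\le h(\ell)$. The case $u=0$ is immediate. If $0<u\le u(\theta^*)$, apply (3) with $u(\theta)=u$. If $u>u(\theta^*)$, apply it with $\theta=\theta^*$ to obtain $v\le u-\Delta$. Together with Theorem 3, this proves $\mathcal R=\mathcal S$. The claims about $v^*$ follow from Lemma 2. ∎

## References

[1] M. M. Christiansen, K. R. Duffy, F. du Pin Calmon and M. Médard, "Brute force searching, the typical set and Guesswork," *Proc. IEEE ISIT*, 2013. arXiv:1301.6356.

[2] Y. Dodis, R. Ostrovsky, L. Reyzin and A. Smith, "Fuzzy extractors: How to generate strong keys from biometrics and other noisy data," *SIAM J. Comput.*, vol. 38, 2008.

[3] S. C. Draper, A. Khisti, E. Martinian, A. Vetro and J. S. Yedidia, "Using distributed source coding to secure fingerprint biometrics," *Proc. IEEE ICASSP*, 2007.

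[4] F. du Pin Calmon, M. Médard, L. M. Zeger, J. Barros, M. M. Christiansen and K. R. Duffy, "Lists that are smaller than their parts: A coding approach to tunable secrecy," arXiv:1210.2126, 2012.

[5] J. L. Massey, "Guessing and entropy," *Proc. IEEE ISIT*, 1994.

[6] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[7] M. M. Christiansen and K. R. Duffy, "Guesswork, large deviations, and Shannon entropy," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[8] A. Beirami, R. Calderbank, M. M. Christiansen, K. R. Duffy and M. Médard, "A characterization of guesswork on swiftly tilting curves," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[9] A. Girish, A. P. Motter and E. Telatar, "Tail exponents of conditional guesswork via the method of types," arXiv:2608.17949, 2026.

[10] A. Bracher, E. Hof and A. Lapidoth, "Guessing attacks on distributed-storage systems," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

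[11] H. Tavakoli, "Guesswork under linear constraints: Exact exponent for coset decoding," arXiv:2607.00205, 2026.

[12] D. G. Kelly and S. Sherman, "General Griffiths' inequalities on correlations in Ising ferromagnets," *J. Math. Phys.*, vol. 9, 1968.

[13] J. Ginibre, "General formulation of Griffiths' inequalities," *Comm. Math. Phys.*, vol. 16, 1970.

[14] N. Macris, "Griffith–Kelly–Sherman correlation inequalities: A useful tool in the theory of error correcting codes," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[15] A. Samorodnitsky, "An improved bound on $\ell_q$ norms of noisy functions," arXiv:2010.02721, 2020.

[16] J. Hązła, A. Samorodnitsky and O. Sberlo, "On codes decoding a constant fraction of errors on the BSC," *Proc. ACM STOC*, 2021.

[17] Y. Wu, "Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta–Massey," arXiv:2608.22837, 2026.

[18] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.
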